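# A SHORT PROOF OF THE ITERATION BOUND FOR A FULL-NEWTON STEP INFEASIBLE INTERIOR-POINT ALGORITHM WITH A SELF-REGULAR PROXIMITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Chen gave the bound $320n\log(M/\varepsilon)$ on the number of Newton steps in their infeasible interior-point algorithm for linear programming. Here $M$ is the largest of the initial gap and the initial residual norms. We give a short, self-contained proof of the bound $160n\log(M/\varepsilon)+7$ for $0<\varepsilon\le M$. The algorithm and its parameters are unchanged, as is the assumption that the starting point dominates an optimal primal-dual pair. A single estimate treats both kinds of step, and shows that one centering step per main iteration suffices.

AMS Mathematics Subject Classification: 65K05, 90C51.

Key words and phrases: linear programming, infeasible interior-point methods, full-Newton step, self-regular proximity, iteration bound.

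## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. These data define the linear program

$$(P)\qquad \min\{c^Tx:\ Ax=b,\ x\ge0\}$$

and its dual

$$(D)\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$

Roos [6] solved this pair by an infeasible interior-point method that takes only full Newton steps. Liu and Chen [2] replaced its feasibility direction by the one coming from the self-regular kernel function $\frac12(t-1/t)^2$. For a starting point that dominates an optimal pair, their main result is the bound $320n\log(M/\varepsilon)$ on the number of steps, with $M$ as defined in Section 2. Their proof uses a convexity inequality of Mansouri and Roos [3] and the quadratic convergence theorem from [8]. It also takes from [6] two estimates involving the intersection point of two affine spaces, and componentwise bounds for $x/s$ and $s/x$.

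The closest simplified analyses are those of Roos [7] and Kheirfam [1]. They concern other directions, for which centering can be dropped. Both retain the intersection point, and both need a special estimate of a nonlinear proximity measure after the feasibility step.

The proof given here needs none of these tools. We regard the direction of [2] as an ordinary Newton direction whose target for $v^2=xs/\mu$ is $v^{-2}$. A factorization shows that the neighborhood used by the algorithm keeps this target within distance $1/8$ of the all-one vector $e$. One estimate, valid for every positive target, then carries us around a main iteration:

$$\|v-v^{-3}\|\le\tfrac14\ \xrightarrow{\ \text{feasibility}\ }\ \|v^2-e\|\le\tfrac13\ \xrightarrow{\ \text{centering}\ }\ \|v^2-e\|\le\tfrac1{12}\ \Longrightarrow\ \|v-v^{-3}\|<\tfrac14 .$$

With the assumption and parameters of [2], this yields at most $160n\log(M/\varepsilon)+7$ steps for $0<\varepsilon\le M$.

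Several ingredients are classical. The shift that restores orthogonality in Lemma 1 and the bound on the iterates in Lemma 4 come from the early theory of infeasible methods; see Mizuno [5] and Wright [9, Chapter 6], and also [7]. The measure $\|v^2-e\|$ is that of short-step path following [9, Chapter 5], and general targets are treated in [8]. The sign argument in Lemma 1 is also known for feasible methods; compare [4]. Our contribution is the reduction of the self-regular algorithm to these elementary facts, which are all proved below.

Products, quotients, powers and inequalities of vectors are taken componentwise. The norm is Euclidean, $\|(g,h)\|^2=\|g\|^2+\|h\|^2$, and logarithms are natural.

## 2. Statement of the algorithm

As in [2], we assume throughout that $(P)$ and $(D)$ have an optimal solution $(x^*,y^*,s^*)$ and that $\zeta>0$ satisfies

$$\|x^*+s^*\|_\infty\le\zeta. \tag{1}$$

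The starting point is $(x^0,y^0,s^0)=(\zeta e,0,\zeta e)$. Put

$$r_b^0=b-Ax^0,\qquad r_c^0=c-A^Ty^0-s^0,\qquad M=\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}.$$

The iterates move through the affine spaces

$$\mathcal F_\nu=\{(x,y,s):\ b-Ax=\nu r_b^0,\ \ c-A^Ty-s=\nu r_c^0\}.$$

Any two points $(x,y,s)$ and $(x',y',s')$ of the same $\mathcal F_\nu$ satisfy

$$(x-x')^T(s-s')=0, \tag{2}$$

because $x-x'$ lies in the null space of $A$ and $s-s'$ in its row space. Call a point *positive* if $x>0$ and $s>0$. For a positive point of $\mathcal F_\nu$, where always $0<\nu\le1$, write

$$\mu=\nu\zeta^2,\qquad v=\sqrt{xs/\mu},\qquad \Phi(v)=\tfrac12\|v-v^{-1}\|^2 .$$

The gradient of $\Phi$ factors in two ways:

$$\nabla\Phi(v)=v-v^{-3}=(v+v^{-1})(e-v^{-2})=(v^{-1}+v^{-3})(v^2-e). \tag{3}$$

Given $\eta\in[0,1)$ and a *target* vector $u>0$, a *full step* adds to $(x,y,s)$ the solution of

$$A\Delta x=\eta\nu r_b^0,\qquad A^T\Delta y+\Delta s=\eta\nu r_c^0,\qquad s\Delta x+x\Delta s=\mu u-xs .$$

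This system has a unique solution since $A\operatorname{diag}(x/s)A^T$ is positive definite. The new point $(x^+,y^+,s^+)$ lies in $\mathcal F_{(1-\eta)\nu}$. In terms of $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$, we have

$$d_x+d_s=\frac uv-v,\qquad \frac{x^+s^+}{\mu}=(v+d_x)(v+d_s)=u+d_xd_s. \tag{4}$$

The algorithm uses two such steps.

- The *feasibility step* has $\eta=\theta$ and $u=v^{-2}$. Thus $d_x+d_s=-\nabla\Phi(v)$, which is equation (8) of [2].
- The *centering step* has $\eta=0$ and $u=e$.

Each step of either kind counts as one *inner iteration*. Each pass through the outer loop in Figure 1 is a *main iteration*.

> **Input:** accuracy $\varepsilon>0$; update parameter $\theta\in(0,1)$; threshold $\tau=1/4$.
>
> $(x,y,s):=(\zeta e,0,\zeta e)$; $\ \nu:=1$; $\ \mu:=\zeta^2$;
>
> **while** $\max\{x^Ts,\|b-Ax\|,\|c-A^Ty-s\|\}\ge\varepsilon$ **do**
>
> $\qquad$ take a feasibility step;
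>
> $\qquad$ $\nu:=(1-\theta)\nu$; $\ \mu:=(1-\theta)\mu$;
>
> $\qquad$ **while** $\|\nabla\Phi(v)\|\ge\tau$ **do** take a centering step;
>
> **end while**

Figure 1: The algorithm of Liu and Chen

The basic estimate says by how much a full step can miss its target.

**Lemma 1.** *A full step from a positive point of $\mathcal F_\nu$ satisfies*

$$\left\|\frac{x^+s^+}{\mu}-u\right\|\le\frac12\left(\left\|\frac uv-v\right\|+\frac{2\eta}{\zeta}\left\|\frac{x+s}{v}\right\|\right)^2 .$$

*If $x^+s^+>0$, then the new point is positive.*

*Proof.* Adding $\eta\nu(x^0-x^*,\,y^0-y^*,\,s^0-s^*)$ to the new point brings it back to $\mathcal F_\nu$. By (2), the vectors $\Delta x+\eta\nu(x^0-x^*)$ and $\Delta s+\eta\nu(s^0-s^*)$ are orthogonal. Multiply them by $v/x=s/(\mu v)$ and $v/s=x/(\mu v)$, respectively. The product of these multipliers is $e/\mu$, so

$$(d_x+g)^T(d_s+h)=0,\qquad\text{where}\quad g=\frac{\eta\, s\,(x^0-x^*)}{\zeta^2v},\quad h=\frac{\eta\, x\,(s^0-s^*)}{\zeta^2v}.$$

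By (1), we have $g,h\ge0$ and $g+h\le\eta(x+s)/(\zeta v)$. The triangle inequality and Pythagoras' theorem give

$$\begin{aligned}\|(d_x,d_s)\|&\le\|(d_x+g,\,d_s+h)\|+\|(g,h)\|\\&=\|d_x+d_s+g+h\|+\|(g,h)\|\ \le\ \|d_x+d_s\|+2\|g+h\| .\end{aligned}$$

Since $\|d_xd_s\|\le\|d_x\|\|d_s\|\le\frac12\|(d_x,d_s)\|^2$, the estimate follows from (4).

The vectors $v+d_x=vx^+/x$ and $v+d_s=vs^+/s$ have the positive sum $v+u/v$. If their product is also positive, then both are positive. □

**Lemma 2.** *If a positive point of $\mathcal F_\nu$ satisfies $\|v^2-e\|\le\frac13$, then one centering step gives a positive point with $\|\nabla\Phi(v^+)\|<\frac14$ and $(x^+)^Ts^+=n\mu$.*

*Proof.* Lemma 1 with $\eta=0$ and $u=e$ yields

$$\left\|\frac{x^+s^+}{\mu}-e\right\|\le\frac12\left\|\frac{e-v^2}{v}\right\|^2\le\frac12\cdot\frac{1/9}{2/3}=\frac1{12}.$$

So the new point is positive, and every entry $t$ of $v^+$ exceeds $9/10$. Then $t^{-1}+t^{-3}<3$, and the last expression in (3) gives $\|\nabla\Phi(v^+)\|<3/12$. Finally, $d_x^Td_s=0$ by (2), so $(x^+)^Ts^+=n\mu$ by (4). □

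## 3. Analysis of the feasibility step

In this section $(x,y,s)$ is a positive point of $\mathcal F_\nu$ with $\|\nabla\Phi(v)\|\le\frac14$. Since $v+v^{-1}\ge2e$, the first factorization in (3) gives

$$\|v^{-2}-e\|\le\tfrac18,\qquad\text{hence}\qquad \tfrac89e\le v^2\le\tfrac87e\quad\text{and}\quad\|v-v^{-1}\|^2\le\tfrac87\cdot\tfrac1{64}=\tfrac1{56}. \tag{5}$$

**3.1. Effect on the proximity.** The step leads into the region covered by Lemma 2 as soon as

$$\theta\sqrt n\le\tfrac1{16}\qquad\text{and}\qquad\theta\|x+s\|\le\tfrac19\zeta. \tag{6}$$

**Lemma 3.** *If (6) holds, then the feasibility step gives a positive point with*

$$\left\|\frac{x^+s^+}{(1-\theta)\mu}-e\right\|\le\frac13 .$$

*Proof.* By (5) we have $v\ge\frac89e$, so $\theta\|(x+s)/v\|\le\zeta/8$. Lemma 1 gives

$$\left\|\frac{x^+s^+}{\mu}-v^{-2}\right\|\le\frac12\left(\frac14+\frac14\right)^2=\frac18 .$$

Together with (5), this shows that $\|x^+s^+/\mu-e\|\le\frac14$. Hence the new point is positive, and

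$$\left\|\frac{x^+s^+}{(1-\theta)\mu}-e\right\|\le\frac{1/4+\theta\sqrt n}{1-\theta}\le\frac{5/16}{15/16}=\frac13 .\qquad\square$$

**3.2. Upper bound for $\|x+s\|$.** Condition (6) follows from one more use of (2).

**Lemma 4.** *One has $e^T(x+s)\le\zeta(\|v\|^2+n)$. Consequently, (6) holds if $\theta\le1/(20n)$.*

*Proof.* The point $(\hat x,\hat y,\hat s)=\nu(x^0,y^0,s^0)+(1-\nu)(x^*,y^*,s^*)$ lies in $\mathcal F_\nu$. By (1) and $x^*s^*=0$, for each $i$ one of $\hat x_i,\hat s_i$ equals $\nu\zeta$ and the other lies in $[\nu\zeta,\zeta]$. Thus (2) gives

$$\nu\zeta\,e^T(x+s)\le x^T\hat s+\hat x^Ts=x^Ts+\hat x^T\hat s\le\nu\zeta^2(\|v\|^2+n).$$

By (5), it follows that $\|x+s\|\le\frac{15}7n\zeta$. For $\theta\le1/(20n)$ we get $\theta\|x+s\|\le\frac3{28}\zeta<\frac19\zeta$ and $\theta\sqrt n\le\frac1{20}$. □

**3.3. A bound in terms of the central path.** This subsection is not needed for the bound $160n\log(M/\varepsilon)+7$. It covers the choice of $\theta$ in [2] that depends on the problem.

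It is standard that if a primal-dual pair has a strictly feasible point, then for each $\mu>0$ it has exactly one such point with $xs=\mu e$ [8]. The point $(\hat x,\hat y,\hat s)$ above is positive. So $\mathcal F_\nu$ contains a unique positive point $(x(\nu),y(\nu),s(\nu))$ with $x(\nu)s(\nu)=\nu\zeta^2e$. Following [2], put

$$\bar\kappa=\sup_{0<\nu\le1}\frac{\|(x(\nu),s(\nu))\|}{\zeta\sqrt n}.$$

Taking $\nu=1$ shows that $\bar\kappa\ge\sqrt2$, and Lemma 4 with $v=e$ shows that $\bar\kappa\le2\sqrt n$.

**Lemma 5.** *Condition (6) also holds if $\theta\le1/(40\sqrt n\,\bar\kappa)$.*

*Proof.* Let $\xi=x/x(\nu)$ and $\sigma=s/s(\nu)$, so that $\xi\sigma=v^2$. By (2) we have $(\xi-e)^T(\sigma-e)=0$, which can be written as

$$\sum_{i=1}^n(\xi_i+\sigma_i-2v_i)=\|v-e\|^2 .$$

The terms on the left are the squares $(\sqrt{\xi_i}-\sqrt{\sigma_i})^2$, and the right side is at most $\|v-v^{-1}\|^2$. So (5) gives $\xi_i+\sigma_i\le2v_i+\frac1{56}<3$. Therefore $x_i+s_i\le3\max\{x_i(\nu),s_i(\nu)\}$ and $\|x+s\|\le3\zeta\sqrt n\,\bar\kappa$. Hence $\theta\|x+s\|\le\frac3{40}\zeta$ and $\theta\sqrt n\le\frac1{40}$. □

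## 4. Iteration bound

Liu and Chen take $\theta=1/(40\sqrt n\,\bar\kappa)$, which becomes $1/(80n)$ when $\bar\kappa$ is replaced by $2\sqrt n$. The theorem includes both values.

**Theorem.** *Assume (1), let $0<\varepsilon\le M$, and put $L=\log(M/\varepsilon)$. Suppose that $0<\theta\le1/(20n)$ or $0<\theta\le1/(40\sqrt n\,\bar\kappa)$. Then all iterates of the algorithm are positive, and each main iteration contains at most one centering step. The algorithm stops, with $x^Ts$ and both residual norms below $\varepsilon$, after at most*

$$\frac{2L}{\theta}+\frac1{28n\theta}+4$$

*inner iterations. In particular, their number is at most*

$$\begin{array}{ll}160\,nL+7&\text{for }\theta=1/(80n),\\[2pt] 80\sqrt n\,\bar\kappa L+7&\text{for }\theta=1/(40\sqrt n\,\bar\kappa),\\[2pt] 40\,nL+5&\text{for }\theta=1/(20n).\end{array}$$

*Proof.* Consider the iterates generated when the outer stopping test is ignored. Initially $v=e$. Suppose that a main iteration starts at a positive point with $\|\nabla\Phi(v)\|\le\frac14$. Then (6) holds by Lemma 4 or Lemma 5. By Lemmas 3 and 2, the iterates stay positive, and $\|\nabla\Phi(v)\|<\frac14$ holds again after at most one centering step. The first two assertions follow by induction.

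After $k$ main iterations, the residuals are $(1-\theta)^kr_b^0$ and $(1-\theta)^kr_c^0$, and $\mu$ equals $\mu_k=(1-\theta)^k\zeta^2$. Let $\gamma_k$ be the value of $x^Ts$ at that time. If the next main iteration contains a centering step, then $\gamma_{k+1}=n\mu_{k+1}$. Otherwise (4), (5) and $d_x^Td_s\le\frac14\|d_x+d_s\|^2\le\frac1{64}$ give

$$\frac{\gamma_k+\gamma_{k+1}}{\mu_k}=\|v\|^2+\|v^{-1}\|^2+d_x^Td_s=2n+\|v-v^{-1}\|^2+d_x^Td_s\le2n+\frac2{56}.$$

In both cases $\min\{\gamma_k,\gamma_{k+1}\}\le(n+\frac1{56})\mu_k$.

Now take $k=\lceil\theta^{-1}(L+\frac1{56n})\rceil$. After $k$ or after $k+1$ main iterations, the maximum in the stopping test is at most

$$\left(1+\frac1{56n}\right)(1-\theta)^kM<\exp\left(\frac1{56n}-k\theta\right)M\le\varepsilon .$$

So there are at most $2(k+1)\le 2L/\theta+1/(28n\theta)+4$ inner iterations. The three special cases follow by substitution, using $\bar\kappa\le2\sqrt n$ in the second. □

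We have $160nL+7\le320nL$ whenever $320nL\ge14$, and in particular whenever $\varepsilon\le0.95M$. This gives the bound stated in [2]. In the remaining range the algorithm takes at most 13 steps. Some additive term is unavoidable there: as $\varepsilon$ increases to $M$, the quantity $320nL$ tends to zero, but the algorithm still takes a step.

## 5. Concluding remarks

The function $\Phi$ itself was never estimated. The self-regular proximity entered only through the target $v^{-2}$ and the factorizations (3), and the bounds on the directions and iterates came from the orthogonality relation (2). The proof also avoids the identity $x^Ts=n\mu$ at the start of a main iteration, which is used in [2] but need not hold when the centering loop has been skipped. The order of the iteration bound is the same as in [2].
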